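# Backpropagation Through Multiclass Queuing Networks Is Exact in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling policies for queuing networks can be trained by simulating the discrete system and backpropagating through a smooth surrogate. These straight-through gradients are biased at every event, and the available guarantees concern single transitions. We prove that, for a suitable backward rule, the bias over the whole trajectory vanishes in heavy traffic. The result covers open multiclass networks with arbitrary routing, any number of bottlenecks and light-tailed renewal inputs. The policies are generated by a convex potential, and include MaxPressure and policies built from input-convex neural networks. As the traffic intensity $\rho$ tends to one, the gradient computed from one trajectory has bounded variance, and its mean converges to the gradient of the limiting cost. This policy class comes arbitrarily close to the optimal value of the Brownian control problem. In Markovian networks, REINFORCE with the best possible baseline has variance of exact order $(1-\rho)^{-4}$ on the same trajectories.

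## 1 Introduction

Multiclass queuing networks describe congestion in factories, communication systems and service operations. Good scheduling policies are rarely available in closed form, so they are increasingly learned from simulation [9]. The main obstacle is gradient estimation. The REINFORCE estimator [21] is unbiased but noisy. Infinitesimal perturbation analysis (IPA) fails in multiclass networks, because a small perturbation can reorder events [6].

Che, Dong and Namkoong [8] proposed keeping the simulation exact and smoothing only the backward pass. In their experiments, one trajectory usually gave a better gradient than a thousand REINFORCE trajectories, and the advantage grew with congestion. Their theory treats one transition of the $M/M/1$ queue, and service-rate control of the same queue, where ordinary IPA applies. This leaves two questions about scheduling in networks. Why should a biased rule, composed over thousands of events, give the right answer? And how large is its advantage over REINFORCE?

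The first question cannot be settled by adding up small errors. Under a softmax MaxPressure policy, one job changes the action probabilities by a constant amount. The error of the local linearization therefore does not shrink as $\rho\to1$, and it is made on the order of $(1-\rho)^{-2}$ times.

We answer both questions for a straight-through rule that differentiates the mean flow rates along the observed path.

- **The gradient is asymptotically exact.** Its mean converges to the gradient of the heavy-traffic cost. Its moments stay bounded, with no explicit dependence on the number of parameters. This holds at every fixed temperature, and even when the simulated policy is a hard argmax (Theorem 1).
- **The policy class loses nothing in the limit.** Its infimal cost is the value of the Brownian control problem (Theorem 2).
- **REINFORCE needs $(1-\rho)^{-4}$ times as many trajectories.** No baseline depending on the past changes this order (Theorem 3).

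The mechanism is feedback. The policy holds the pressures of competing classes equal, and the backward pass does the same to their derivatives. The surrogate gets the strength of this feedback wrong, but gets its directions right. In heavy traffic the accumulated strength is infinite, so only the directions matter.

Our rule is not identical to the one in [8], which applies a softmin to residual event times. We make no claim about that implementation at a fixed temperature.

Section 2 reviews related work and Section 3 gives the model. Section 4 defines the estimators and states the main theorem. Sections 5 and 6 treat the policy class and REINFORCE, and Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

**Differentiable simulation.** The straight-through idea appears in [4] and was applied to queuing networks in [8]. Vilar and Saiz [19] differentiate the transition probabilities of a jump process along an exact path, which is close to our rule. They prove exactness for the one-step mean, bound the local error, and note that such errors may accumulate or cancel. Evaluating fluid derivatives on a discrete path goes back to Cassandras et al. [7]. We know of no earlier result showing that such a rule recovers scheduling gradients in multiclass networks. Unbiased estimators of a different kind are developed in [20].

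**Scheduling in queuing networks.** Heavy-traffic limits for MaxWeight and MaxPressure under complete resource pooling are proved in [18, 10]. Our policies are softened versions of Meyn's $h$-MaxWeight policies [16]. The Brownian control problem is due to Harrison [13], and Budhiraja and Ghosh [5] prove convergence of optimal costs to its value. Ata et al. [2] compute policies from numerical solutions of a Brownian model. For us the diffusion limit is a tool, and the new issue is convergence of the backward pass.

**Derivatives of reflected diffusions.** Dieker and Gao [11] and Lipshutz and Ramanan [14] differentiate reflected diffusions in polyhedral domains. We borrow from [14] the derivative problem and the boundary jitter property. Our domains can be curved, so we prove the versions we need. Lemma 1 is a variant of boundedness results for normal reflection [12], products of projections [15] and MaxWeight [17].

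## 3 Heavy-Traffic Model for Queuing Networks

### 3.1 System Description

There are $n$ job classes. Each is served at one single-server station, head-of-line and preemptive-resume. Class $j$ has external arrivals $A_j(\rho s)$, where $A_j$ is a renewal process of rate $\lambda_j$, or is zero if $\lambda_j=0$. It completes $D_j(s)$ jobs in $s$ units of service effort, where $D_j$ is a renewal process of rate $\mu_j$. A finished job joins class $l$ with probability $P_{jl}$, and $P$ has spectral radius below one. Put
$$\Gamma=\operatorname{diag}(\mu)^{-1}(I-P^\top)^{-1},\qquad \alpha=\Gamma\lambda,\qquad \varepsilon=1-\rho .$$

**Assumption 1.** Arrivals, services and routing are independent. Interarrival and service times are strictly positive and have a finite exponential moment. Service times are not constant. Every $\alpha_j$ is positive. The $\alpha_j$ at each station sum to at most one, with equality at $m\ge1$ stations, called *bottlenecks*.

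Let $X$ be the vector of queue lengths and set $v(t)=\varepsilon\Gamma X(t/\varepsilon^2)$. Thus $v_j$ is the scaled expected class-$j$ work required by the jobs present. Let $u_j(t)$ be the share of its server that class $j$ receives. Flow balance gives
$$v(t)=v(0)+\psi(t)+\varepsilon^{-1}\int_0^t(\alpha-u(s))\,ds, \tag{1}$$
where
$$\psi(t)=-\alpha t+\varepsilon\Big[\Gamma\tilde A(\rho s)+\Gamma\sum_l\tilde\Phi_l\big(D_l(\mathcal T_l(s))\big)-\operatorname{diag}(\mu)^{-1}\tilde D(\mathcal T(s))\Big]_{s=t/\varepsilon^2}.$$
Here $\mathcal T$ is cumulative effort, $\Phi_l$ counts routing decisions out of class $l$, and a tilde subtracts the linear trend. Let $M\in\{0,1\}^{m\times n}$ record which classes each bottleneck serves, so that $Mv$ is the workload.

### 3.2 The Scheduling Problem

The *actions* of station $i$ are its classes and an idle action $0_i$. We extend $u$ and $\alpha$ to idle actions so that they sum to one at each station.

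A policy is generated by a potential $f_\theta:\mathbb R^n\to\mathbb R$, with $\theta$ in an open subset $\Theta$ of a Euclidean space. Write
$$p=\nabla f_\theta(v),\qquad H=\nabla^2f_\theta(v),\qquad g=\partial_\theta\nabla f_\theta(v).$$
We call $p_j$ the *pressure* of class $j$. Idle actions have pressure zero.

**Assumption 2.** The map $(\theta,v)\mapsto p$ is $C^1$, and there is a constant $\kappa$ such that:

1. $\kappa^{-1}I\preceq H\preceq\kappa I$, $H$ is $\kappa$-Lipschitz in $v$, $\|g\|\le\kappa(1+|v|)$, and the minimizer $v_\theta$ of $f_\theta$ has norm at most $\kappa$.
2. $p_j(\Gamma x)\le0$ whenever $x\ge0$ and $x_j=0$.

Fix $\beta>0$. At each station let
$$\sigma_a=\frac{e^{\beta p_a/\varepsilon}}{\sum_b e^{\beta p_b/\varepsilon}}, \tag{2}$$
and let $\pi_\theta$ be the same softmax with empty classes removed. We allow any allocation $u$ that is a function of the queue lengths, serves no empty class, and satisfies
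$$u_a\le \exp\{-\beta(\bar p_i-p_a)/\varepsilon\}, \tag{3}$$
where $\bar p_i$ is the largest pressure at the station $i$ of action $a$. By Assumption 2, this maximum is attained by an available action. So (3) holds for capacity sharing with $u=\pi_\theta$. It also holds for the hard policy that takes an available action of largest pressure.

The point $\Gamma^{-1}v_\theta$ is nonnegative. Indeed, at the minimizer of $x\mapsto f_\theta(\Gamma x)$ over the orthant, the gradient $y$ satisfies $0\le y\le Py$, so it vanishes. We start the network at a nearest state to $v_\theta$. For holding costs $h>0$, a discount rate $\gamma\ge0$ and a horizon $T$, the objective is
$$J_\varepsilon(\theta)=\mathbb E Y,\qquad Y=\int_0^Te^{-\gamma t}h^\top\Gamma^{-1}v(t)\,dt .$$
A trajectory has on the order of $\varepsilon^{-2}$ events, and $J_\varepsilon$ is of order one.

**Example 1 (MaxPressure).** Take $f_\theta(\Gamma x)=\frac12\sum_j\theta_jx_j^2$, with weights bounded above and away from zero. The logits in (2) are $\beta\mu_j(\theta_jX_j-\sum_lP_{jl}\theta_lX_l)$. The policy does not depend on $\rho$, and the network starts empty.

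**Example 2 (Neural potentials).** Add to Example 1 an input-convex softplus network [1] with bounded weights, and a barrier $K\sum_j((I-P)^{-1}\mathbf 1)_j\,b(x_j)$. Here $b$ is smooth and convex, $b'=-1$ on $(-\infty,0]$, and $b'=0$ beyond some positive point. The network has a bounded gradient, so Assumption 2 holds for large $K$.

## 4 Gradient Estimation

### 4.1 The standard approach: REINFORCE

In this subsection all times are exponential. Run Poisson clocks of rates $\rho\lambda_j$ and $\mu_j$. At the $k$th ring, the stations independently draw actions $U_k$ from $\pi_\theta$, evaluated just before the ring. A ring of service clock $j$ completes a job if its station drew $j$. This is the usual uniformized decision process. Its arrivals and queue lengths have the same law as under capacity sharing with $u=\pi_\theta$.

For a scalar parameter, let $s_k=\partial_\theta\log\pi_\theta(U_k)$ and
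$$\widehat G^{\mathsf R}_b=\sum_k(Y-b_k)s_k ,$$
where the sum runs over rings within the horizon. A *baseline* $b_k$ is any function of the history before $U_k$ is drawn, with $\mathbb E\sum_kb_k^2s_k^2<\infty$. Using the cost-to-go and subtracting the exact value function is a special case.

### 4.2 Our approach: differentiating the flow balance

We simulate the network exactly. In the backward pass we differentiate (1), hold $\psi$ fixed, and replace the derivative of $u$ by that of $\sigma$.

Let $e_a$ be the unit vector of class $a$, with $e_a=0$ for idle actions. An *edge* is a vector $d_{ab}=e_a-e_b$, where $a\neq b$ are actions at one station. Its *gain* is $\nu_{d_{ab}}=\frac12\beta\varepsilon^{-2}\sigma_a\sigma_b$. The rule above gives
$$\dot z=-\Lambda(Hz+g),\qquad \Lambda=\sum_d\nu_d\,dd^\top,\qquad z(0)=\partial_\theta v_\theta, \tag{4}$$
with all coefficients evaluated at the observed $v(t)$. The estimator is
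$$\widehat G=\int_0^Te^{-\gamma t}h^\top\Gamma^{-1}z(t)\,dt .$$

To compute it in reverse mode, solve $-\dot y=e^{-\gamma t}\Gamma^{-\top}h-H\Lambda y$ with $y(T)=0$. Then $\widehat G=y(0)^\top z(0)-\int_0^Ty^\top\Lambda g\,dt$. The matrices are constant between events. Each event therefore costs one Hessian in $v$, one matrix exponential and one vector–Jacobian product. The only inputs are the queue-length path, the policy, $h$, $\mu$ and $P$.

### 4.3 Exactness in heavy traffic

We show that $\psi$ converges to a Brownian motion $\psi_0$. With $B=M\psi_0$, the limiting state is the unique continuous solution of
$$\nabla f_\theta(v)=M^\top q,\qquad q\ge0,\qquad Mv=Mv_\theta+B+L,\qquad \int q_i\,dL_i=0, \tag{5}$$
where $L$ is nondecreasing and $L(0)=0$. All classes at bottleneck $i$ have the same pressure $q_i$, and the server idles only when $q_i=0$. Let $J_0(\theta)$ be the expected cost of this process.

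**Theorem 1.** *Under Assumptions 1 and 2, $J_0$ is continuously differentiable. For every $\beta>0$ and all policies satisfying (3), as $\rho\uparrow1$,*
$$J_\varepsilon(\theta)\to J_0(\theta)\qquad\text{and}\qquad \mathbb E\,\widehat G(\theta)\to\nabla J_0(\theta),$$
*uniformly on compact subsets of $\Theta$. For every $r\ge1$,*
$$\limsup_{\rho\uparrow1}\ \sup_\theta\ \mathbb E|\widehat G(\theta)|^r<\infty,$$
*with a bound that depends on the family of potentials only through $\kappa$.*

See Appendix A.4 for the proof. The theorem has two consequences for optimization.

**Corollary 1.** *Let $\Theta_0\subset\Theta$ be compact and convex.*

*(a) Uniformly over $\theta,\theta'\in\Theta_0$,*
$$J_\varepsilon(\theta')-J_\varepsilon(\theta)=\int_0^1\mathbb E\,\widehat G\big(\theta+s(\theta'-\theta)\big)\cdot(\theta'-\theta)\,ds+o(1).$$

*(b) Fix $\delta>0$. For all $\rho$ close to one, the Frank–Wolfe method with averages of $\widehat G$ finds a point $\theta$ with $\mathbb E\max_{\theta'\in\Theta_0}\nabla J_0(\theta)\cdot(\theta-\theta')\le\delta$, using a number of trajectories that does not depend on $\rho$.*

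In this generality, part (a) cannot be replaced by a pointwise comparison with $\nabla J_\varepsilon$. Consider hard MaxPressure with a fixed tie-breaking rule and interarrival times bounded away from zero. Only finitely many states are reachable within the horizon, so $J_\varepsilon$ is piecewise constant. Its exact gradient is zero almost everywhere, while $\widehat G$ still tracks the changes in cost.

For quadratic potentials there is also a bound that is uniform in the horizon.

**Proposition 1.** *If $f_\theta$ is quadratic, then $\|z(t)\|\le C(1+\sup_{s\le t}|v(s)|)$ on every sample path. The constant does not depend on $t$, $\rho$ or $\beta$.*

## 5 Policy Parameterization

Convexity of the potential is what keeps the backward pass stable. We now show that it costs nothing in the limit.

Let $\gamma>0$ and $\mathcal W=M\Gamma\,\mathbb R^n_+$. For $w\in\mathcal W$ put $\bar h(w)=\min\{h^\top x:x\ge0,\ M\Gamma x=w\}$. The Brownian control problem in workload form has value
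$$V(w)=\inf_L\ \mathbb E\int_0^\infty e^{-\gamma t}\,\bar h\big(w+B(t)+L(t)\big)\,dt .$$
The infimum is over adapted, nonnegative, nondecreasing processes $L$ that keep $w+B+L$ in $\mathcal W$. This is the standard benchmark for all scheduling policies [13, 5]. Let $J_0^\infty(f)$ be the cost of (5) for a single potential $f$, with $T=\infty$.

**Theorem 2.** *Under Assumption 1, $\inf_fJ_0^\infty(f)=V(0)$, where $f$ ranges over potentials that satisfy Assumption 2 for some $\kappa$.*

See Appendix A.5 for the proof. That some policies approach the Brownian value is known [5]. The point here is that they can be found in the class covered by Theorem 1.

## 6 How Sample-Inefficient Is REINFORCE?

Consider the Markovian model of Section 4.1, and fix $\theta$. Say that a scalar parameter *moves a switching surface* if there are two classes $j,l$ at one bottleneck, and a point $v^*$, such that
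$$\nabla f_\theta(v^*)=M^\top q\ \text{ for some } q>0,\qquad g_j(v^*)\ne g_l(v^*).$$

The MaxPressure weight $\theta_j$ has this property whenever class $j$ shares a bottleneck with some class $l$. In that case $g_j-g_l=(\mu_j(1-P_{jj})+\mu_lP_{lj})x_j$. Moreover $x_j>0$, because $\operatorname{diag}(\theta)x=\Gamma^\top M^\top q$.

**Theorem 3.** *Under Assumptions 1 and 2, if the parameter moves a switching surface, then as $\rho\uparrow1$,*
$$\inf_b\operatorname{Var}\big(\widehat G^{\mathsf R}_b\big)\asymp(1-\rho)^{-4}.$$

See Appendix A.6 for the proof. By Theorem 1, an average of $N$ copies of $\widehat G$ has mean squared error at most $C/N+o(1)$. REINFORCE needs on the order of $(1-\rho)^{-4}$ trajectories merely to have bounded variance.

Two powers of $1-\rho$ come from the number of decisions. The other two come from the squared score, since the logits are sensitive to $\theta$ in proportion to the queue lengths. A baseline cannot remove these factors, because it cannot predict future arrivals.

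## 7 Conclusion

A backward pass that is inaccurate at each event can be exact over a heavy-traffic trajectory. For convex pressure policies this happens in every network satisfying Assumption 1, and the gain over REINFORCE is four powers of $1-\rho$. Several cases remain outside our results.

- We fix the horizon on the diffusion scale. Long-run average costs would need a further interchange of limits.
- Our policies may idle and must come from a convex potential. Arbitrary neural logits and the work-conserving softmax of [8] are not covered.
- Theorem 3 does not cover methods that replace the observed return by a learned critic.

## Appendix A: Proofs

The positive constants $c$ and $C$ may change from line to line and do not depend on $\varepsilon$. In Appendices A.1–A.4 they do not depend on $\theta$ either. We differentiate in a fixed unit direction of $\theta$, so $z$ and $g$ are vectors.

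### A.1 Motion along finitely many directions

Let $\mathcal D=-\mathcal D$ be a finite set of nonzero vectors in $\mathbb R^n$. Unless stated otherwise, it will be the set of edges. A *flat* is the span of a subset of $\mathcal D$. Fix a symmetric $H$ with $\kappa^{-1}I\preceq H\preceq\kappa I$, and write $\langle a,b\rangle=a^\top Hb$, with norm $|\cdot|_H$.

**Lemma 1.** *There are constants $0=c_0<\dots<c_n$, depending only on $\mathcal D$ and $\kappa$, with the following properties. For $r>0$ and a flat $S$, let*
$$F_S(z)=\operatorname{dist}_H(z,S)^2+c_{\dim S}\,r^2,\qquad F=\max_SF_S .$$

*(a) If $F_S(z)=F(z)$ and $d\in\mathcal D\setminus S$, then $|\langle d,z\rangle|>r$, and $d^\top\nabla F_S(z)$ has the sign of $\langle d,z\rangle$.*

*(b) Let $z(t)=z(0)-\sum_dK_d(t)\,d$, where each $K_d$ is continuous, nondecreasing, and increases only when $\langle d,z\rangle\ge-r$. Then $|z(t)|_H^2\le|z(0)|_H^2+c_nr^2$.*

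*(c) The same bound holds if $\dot z=-\sum_d\nu_d(t)\big(\langle d,z\rangle+\eta_d(t)\big)d$, with integrable $\nu_d\ge0$ and $|\eta_d|\le r$.*

*Proof.* Choose $a,b>0$, depending only on $\mathcal D$ and $\kappa$, such that $\operatorname{dist}_H(d,S)\ge a$ whenever $d\notin S$, and $|d|_H\le b$. Choose the constants so that $a\sqrt{c_{j+1}-c_j}>1+b\sqrt{c_j}$.

(a) Let $j=\dim S$. Split $z=z'+z''$ with $z'\in S$ and $z''$ $H$-orthogonal to $S$. Comparing $S$ with $\{0\}$ gives $|z'|_H\le\sqrt{c_j}\,r$. Comparing $S$ with $S+\mathbb Rd$ gives
$$\frac{\langle d,z''\rangle^2}{\operatorname{dist}_H(d,S)^2}\ge(c_{j+1}-c_j)r^2 .$$
Hence $|\langle d,z''\rangle|>r+|\langle d,z'\rangle|$. Since $d^\top\nabla F_S(z)=2\langle d,z''\rangle$, both claims follow.

(b) After a time change, all $K_d$ are Lipschitz. At almost every time, $F(z(t))$ has the same derivative as $F_S(z(t))$ for any maximizing $S$. Motion along $d\in S$ leaves $F_S$ unchanged. By (a), the permitted motion along any other $d$ lowers it. So $F(z(t))$ is nonincreasing. Finally, $|z|_H^2\le F(z)\le|z|_H^2+c_nr^2$.

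(c) This is a case of (b), using $d$ or $-d$ according to the sign of the bracket. ∎

Proposition 1 follows from (c), with $\eta_d=d^\top g$.

**Lemma 2.** *There is $c_*<1$, depending on $\mathcal D$ and $H$, with the following property. Let $S$ be a flat, let $y(s)\in S$, and let $\dot y=-\sum_{d\in S}\nu_d\langle d,y\rangle d$ on $[s,t]$. If the $d\in\mathcal D\cap S$ with $\int_s^t\nu_d\ge1$ span $S$, then $|y(t)|_H\le c_*|y(s)|_H$.*

*Proof.* Otherwise there is a sequence of examples with a common $S$, initial points of unit norm tending to some $y_0$, and losses
$$\delta_k=|y(s)|_H^2-|y(t)|_H^2=2\sum_d\int\nu_d\langle d,y\rangle^2\to0 .$$
Call $d$ *large* if $\langle d,y_0\rangle\ne0$. Take a ball around $y_0$ on which $|\langle d,y\rangle|\ge c$ for all large $d$.

Until $y$ leaves the ball, the large directions move it by at most $C\delta_k$. The rest of its displacement starts at zero and solves the equation of Lemma 1(c) with $\eta_d=o(1)$. That part is therefore $o(1)$ as well. So $y$ never leaves the ball when $k$ is large.

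A spanning set contains a large direction. This gives $\delta_k\ge2c^2$, a contradiction. ∎

### A.2 The forward pass

Let
$$\mathcal C=M^\top\mathbb R^m_+=\{p:\ d_{ab}^\top p\le0\text{ whenever }\alpha_b>0\}.$$
Note that $\alpha-u=-\sum u_a\alpha_bd_{ab}$. By (3), $u_a(\bar p_i-p_a)\le\varepsilon/\beta$. Therefore
$$(u-\alpha)^\top p\ \ge\ \sum_i\sum_{b\text{ at }i}\alpha_b(\bar p_i-p_b)-C\varepsilon\ \ge\ c\operatorname{dist}(p,\mathcal C)-C\varepsilon. \tag{6}$$

Let $N_\delta(\psi)$ be the largest number of non-overlapping intervals in $[0,T]$ over which $\psi$ has an increment of norm at least $\delta$. Put $t_0=0$ and $t_{l+1}=\inf\{t>t_l:|\psi(t)-\psi(t_l)|>\delta\}$.

**Lemma 3.** *Let (1) and (3) hold, with $\psi$ càdlàg. Suppose that $|v(0)-v_\theta|$ and the jumps of $\psi$ are $O(\varepsilon)$. There are $C$ and $\delta_0$ such that, for $\delta\le\delta_0$ and $\varepsilon\le\varepsilon_0(\delta)$:*

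*(a) $[0,T]$ splits into at most $C(1+N_\delta(\psi))$ intervals, on each of which $v$ oscillates by at most $C\delta$.*

*(b) If the $t_l$ are at least $\varepsilon$ apart, then $v$ oscillates by at most $C\delta$ on each $[t_l,t_{l+1}]$, and $\operatorname{dist}(p,\mathcal C)\le C\delta$ throughout.*

*Proof.* By (3), the terms $u_a\alpha_bd_{ab}$ with $d_{ab}^\top p<-\delta$ contribute to $v$ a function $R$ with $|R|\le C\varepsilon^{-1}e^{-\beta\delta/\varepsilon}\le\delta$. On $[t_l,t_{l+1})$ put
$$y=v-R-(\psi-\psi(t_l)).$$
Then $|y-v|\le2\delta$, and $y$ jumps by at most $2\delta$ at each $t_l$. Between jumps its speed is at most $C/\varepsilon$. It moves along $-d_{ab}$ only if $\alpha_b>0$ and $d_{ab}^\top p(v)\ge-\delta$.

With $f^*$ the convex conjugate of $f=f_\theta$, define $\varphi\ge0$ by
$$\varphi(y)^2=\min_{p^*\in\mathcal C}\{f(y)+f^*(p^*)-y^\top p^*\}.$$
The Hessian bounds make $\varphi$ Lipschitz and comparable to $\operatorname{dist}(\nabla f(y),\mathcal C)$.

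Almost everywhere, the derivative of $\varphi(y)^2$ is $(\nabla f(y)-p^*)^\top\dot y$ for the minimizing $p^*$. We have $p^{*\top}\dot y\ge0$. Also $p(v)^\top\dot y\le-\varepsilon^{-1}(u-\alpha)^\top p(v)$, since the removed terms have $d_{ab}^\top p<0$. Thus (6) gives
$$\frac{d}{dt}\varphi^2\le-\varepsilon^{-1}(c\varphi-C\delta).$$

So, for some constant $C_1$, each $[t_l,t_{l+1})$ has two phases, either of which may be empty. In the *descent*, $\varphi>C_1\delta$ and $\varphi$ falls at rate at least $c/\varepsilon$. In the *rest* that follows, $\varphi\le C_1\delta$.

Initially $\varphi\le C\delta$, and each jump adds at most $C\delta$. The distance travelled in a descent is at most $C$ times the fall in $\varphi$. All descents together therefore cover distance at most $C\delta(1+N_\delta)$.

During a rest starting at $s$, put $\zeta=y-y(s)$ and freeze $H=H(y(s))$. Every edge $d$ used by $y$ has $d^\top\nabla f(y(s))\le C\delta$. Hence $\zeta$ moves along $-d$ only if $\langle d,\zeta\rangle\ge-C\delta-C|\zeta|^2$. Apply Lemma 1(b) until $|\zeta|^2$ first equals $\delta$. It gives $|\zeta|\le C\delta<\sqrt\delta$, so this bound holds throughout the rest.

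Cutting the descents into pieces of length $\delta$ proves (a). In (b), induction shows that each descent starts with $\varphi\le C\delta$ and lasts at most $C\delta\varepsilon<\varepsilon$. It therefore ends before the next jump. ∎

**Lemma 4.** *For all $a,\delta>0$, $\mathbb Ee^{aN_\delta(\psi)}$ is bounded uniformly over policies and small $\varepsilon$. Under (3), $\psi$ converges in law to a Brownian motion $\psi_0$ with drift $-\alpha$ and a nondegenerate covariance that does not depend on the policy. Also $\mathbb Ee^{aN_\delta(\psi_0)}<\infty$.*

*Proof.* We have $N_{\delta+\delta'}(\phi+\phi')\le N_\delta(\phi)+N_{\delta'}(\phi')$, and nondecreasing time changes do not increase $N_\delta$. A centered renewal process is within distance one of a time change of an interpolated centered random walk. By Hölder's inequality, it suffices to treat an interpolated walk with steps $\varepsilon\zeta_j$, where the $\zeta_j$ are i.i.d., centered and light-tailed.

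Take a block of $\lceil s\varepsilon^{-2}\rceil$ steps. Mark each step at whose end the walk is more than $\delta/3$ from its position at the previous mark, starting from the beginning of the block. By Kolmogorov's inequality, the number $N'$ of marks satisfies $\mathbb P(N'\ge l)\le(Cs/\delta^2)^l$.

Every interval counted by $N_\delta$ overlaps a marked step, and step $j$ overlaps at most $2+\varepsilon|\zeta_j|/\delta$ of them. So on the block
$$N_\delta\le3N'+\sum_j\frac{\varepsilon|\zeta_j|}{\delta}\mathbf 1\{\varepsilon|\zeta_j|>\delta\}.$$
For small $s$ and $\varepsilon$, both terms have a bounded exponential moment of any prescribed order. Over $b$ blocks that moment is at most $C^b$.

The number of steps needed is at most one plus a renewal count at time $T/\varepsilon^2$. For large $b$, it exceeds $b$ blocks with probability at most $e^{-cb/\varepsilon^2}$. Summing over $b$ with Cauchy–Schwarz proves the bound. The argument for $\psi_0$ is the same, without the jump term.

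By Lemma 3(a), $\sup|v|+\sup|\psi|$ is tight. Then (1) gives $\int_0^tu\to\alpha t$, uniformly in probability. The functional central limit theorem and the random time-change theorem give the convergence. The service processes alone contribute a positive diagonal covariance. ∎

Define the reduced potential $\bar f(w)=\min\{f(v):Mv=w\}$. Its Hessian $(MH^{-1}M^\top)^{-1}$ is Lipschitz, bounded and uniformly positive definite. In (5), $q=\nabla\bar f(w)$ with $w=Mv$, and $v$ is determined by $w$.

**Lemma 5.** *For every continuous $B$ with $B(0)=0$, problem (5) has a unique solution, which depends continuously and non-anticipatively on $B$. Let $v^k$ be as in Lemma 3, with $\varepsilon_k\to0$, $\theta_k\to\theta$ and $\psi^k\to\psi$ uniformly, where $\psi$ is continuous. Put $L_i^k=\varepsilon_k^{-1}\int_0^\cdot u^k_{0_i}$. Then $(v^k,L^k)$ converges uniformly to the solution for $B=M\psi$. Part 2 of Assumption 2 is not needed.*

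*Proof.* Suppose two solutions agree up to time $s$. Their difference $\zeta=L-L'$ moves along $e_i$ only when $(q-q')_i\le0$, and along $-e_i$ only when $(q-q')_i\ge0$. Just after $s$,
$$q-q'=\nabla^2\bar f(w(s))\,\zeta+o(1)|\zeta| .$$
Lemma 1(b), with directions $\pm e_i$, gives $\sup|\zeta|\le o(1)\sup|\zeta|$ on a short interval. So $\zeta=0$ there, which proves uniqueness.

By Lemma 3(b), the $v^k$ are asymptotically equicontinuous, and every limit has pressure in $\mathcal C$. By (1), $Mv^k=Mv^k(0)+M\psi^k+L^k$. By (3), the increments of $L_i^k$ vanish in the limit on closed intervals where $q_i>0$. So every limit solves (5).

For existence, take $u=\sigma$ and any continuous $\psi$ with $\psi(0)=0$ and $M\psi=B$. Continuity follows from the convergence by a diagonal argument. Non-anticipation follows from uniqueness. ∎

### A.3 The backward pass

Besides the network, we use a *smooth model*. This is equation (1) with $v(0)=v_\theta$, $u=\sigma$ and $\psi=\psi_0$. In both systems $z$ is defined by (4).

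**Lemma 6.** *For some fixed $\delta>0$ and all small $\varepsilon$, $\ \sup_{[0,T]}(|v|+|z|)\le e^{C(1+N_\delta(\psi))}$.*

*Proof.* Lemma 3(a) gives $\sup|v|\le C(1+N_\delta)$. On one of its intervals, starting at $s$, freeze $H_0=H(v(s))$. Apply Lemma 1(c) with $\eta_d=d^\top((H-H_0)z+g)$. This gives
$$\sup|z|\le\kappa|z(s)|+C\delta\sup|z|+C\sup|g| .$$
Fix $\delta$ with $C\delta\le\frac12$, and iterate over the intervals. ∎

For the solution of (5) driven by $B=M\psi_0$, put $I(t)=\{i:q_i(t)=0\}$.

**Lemma 7.** *Almost surely, every $t>0$ is of one of two types.*

- *Regular: for each $i\in I(t)$, $L_i$ is nonconstant on $[s,t]$ for all $s<t$.*
- *Exceptional: $I(t)=\{i\}$, and $L_i$ is nonconstant on $[t,s]$ for all $s>t$.*

*All but countably many times are regular.*

*Proof.* Let $\tau$ be a stopping time with $q_i(\tau)\le r$, where $r$ is small. Consider the target path
$$q^0(\tau+r^2s)=q(\tau)+rs(\mathbf 1-3e_i),\qquad 0\le s\le1 .$$
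Let $\mathcal E$ be the event that the increments of $B$ after $\tau$ stay within $\eta r$ of those of $(\nabla\bar f)^{-1}(q^0)$. By Brownian scaling and the Cameron–Martin theorem, its conditional probability is at least some $c(\eta)>0$.

On $\mathcal E$, put $\zeta=L-L(\tau)$. While $|\zeta|\le r$,
$$q-q^0=\nabla^2\bar f(w(\tau))\,\zeta+O(\eta r+r^2).$$
For $l\ne i$, $\zeta_l$ increases only when $q_l=0\le q_l^0$. So until $L_i$ increases, Lemma 1(b) gives $|\zeta|\le C(\eta+r)r$. For small $\eta$ and $r$ it follows that $|q-q^0|\le r/10$ until then.

Since $q_i^0$ ends at or below $-r$, $L_i$ must increase by time $\tau+r^2$. If $q_i(\tau)=r$, the first zero of $q_i$ comes at $s\ge0.45$, when all other coordinates are positive.

For rational $a$, let $\tau_{a,i}$ be the first zero of $q_i$ at or after $a$. We draw two conclusions, both holding almost surely when this time is finite.

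First, $L_i$ increases immediately after $\tau_{a,i}$. Letting $r\downarrow0$ shows that this event has conditional probability at least $c$, and Blumenthal's law applies.

Second, if $q_i(a)>0$ then $I(\tau_{a,i})=\{i\}$. Given the past at the first time after $a$ that $q_i$ reaches a small level $r$, this event has probability at least $c$. By continuity, the event is measurable with respect to the limit of these pasts as $r\downarrow0$. Lévy's zero–one law applies.

Now suppose $t$ is not regular. Then $L_i$ is constant on $[a,t]$ for some $i\in I(t)$ and some rational $a<t$. The first conclusion forces $t=\tau_{a,i}$, and the two conclusions together make $t$ exceptional. There are only countably many times $\tau_{a,i}$. ∎

Fix $\varepsilon_k\to0$ and $\theta_k\to\theta$, with either networks or smooth models. By Skorokhod's representation theorem, realize them on one space with $\psi^k\to\psi_0$ uniformly, almost surely. Lemma 5 then applies.

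For a set $I$ of bottlenecks, let
$$S_I=\{z:(Mz)_i=0\text{ for all }i\notin I\}.$$
This is a flat. The edges outside it are exactly those involving the idle action of a bottleneck $i\notin I$. On a closed interval where $q_i>0$, the gains of these edges are at most $C\varepsilon_k^{-2}e^{-c/\varepsilon_k}$, and so they vanish.

**Lemma 8.** *Along a subsequence, the following holds almost surely for all sets $I$ and all closed intervals $J$ with rational endpoints. Suppose $L_i$ is nonconstant on $J$ for $i\in I$, and $q_i>0$ on $J$ for $i\notin I$. Then, for large $k$, the edges $d\in S_I$ with $\int_J\nu_d\ge1$ span $S_I$.*

*Proof.* After any stopping time, with conditional probability at least $c$, the state $v$ moves by at most $C\varepsilon$ during the next $c\varepsilon^2$ time units. For the smooth model this is Brownian scaling. For the network, condition on the current residual times, and ask that the next fresh interarrival or service time of every stream exceed a small constant. Then at most $2n$ events occur.

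Split the actions of a station into nonempty sets $Q$ and $Q^c$, and write $\sigma_Q=\sum_{a\in Q}\sigma_a$. The total gain across this cut is
$$\beta\varepsilon^{-2}\int_J\sigma_Q(1-\sigma_Q)\,dt .$$
Call the cut *used* on $J$ if both sides contain an action with $\alpha_a>0$, or if one side is $\{0_i\}$ for a bottleneck $i$ with $L_i$ nonconstant on $J$. We claim that the gain tends to infinity in probability on the event that the cut is used.

Let $\tau_1<\tau_2<\cdots$ be the successive times in $J$, kept at least $c\varepsilon^2$ apart, at which $|\log(\sigma_Q/\sigma_{Q^c})|\le C$. Here $C$ bounds the jumps of this log-ratio. By the first paragraph, each $\tau_l$ is followed by a gain of at least $c$, with conditional probability at least $c$. Hence, for each $K$,
$$\lim_{l\to\infty}\ \sup_k\ \mathbb P(\tau_l\in J,\ \text{gain}\le K)=0. \tag{7}$$

If the cut is used, choose $l$ disjoint closed subintervals on each of which it is used. On each of them, $\varepsilon^{-1}\int u_Q$ and $\varepsilon^{-1}\int u_{Q^c}$ are eventually bounded away from zero. Also $u_a\le(n+1)\sigma_a$ by (3). So if $\sigma_Q-\frac12$ keeps one sign on some subinterval, the gain is at least of order $1/\varepsilon$. If it changes sign on all of them, then $\tau_l\in J$ for large $k$. With (7), this proves the claim.

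Pass to a subsequence along which all these countably many convergences are almost sure. At a non-bottleneck, or a bottleneck in $I$, every cut is used. The edges of large gain then connect all its actions. At a bottleneck outside $I$, every cut that separates classes is used, and the idle edges have vanishing gain. The edges of large gain then connect its classes. Together these edges span $S_I$. ∎

**Lemma 9.** *Let $H(t)$ and $g(t)$ be the coefficients along the solution of (5), and let $S(t)=S_{I(t)}$. There is at most one bounded right-continuous $z$ on $[0,T)$ such that, for every $t$,*
$$H(t)z(t)+g(t)\perp S(t),\qquad z(s)-z(t)\in S(t)\ \text{ for all $s$ near $t$}. \tag{8}$$

*Proof.* The difference $z$ of two solutions solves (8) with $g=0$. Suppose it is nonzero, and let $t_0=\inf\{t:z(t)\ne0\}$. Then $z(t_0)\in S(t_0)$, by (8) if $t_0>0$, and because $S(0)=\mathbb R^n$ otherwise. Orthogonality gives $z(t_0)=0$.

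Let $R>0$ be the supremum of $|z|$ on $[t_0,t_0+\eta]$, and freeze $H=H(t_0)$. On this interval, $|\langle d,z(t)\rangle|\le r$ for all edges $d\in S(t)$, with $0<r=o(1)R$ as $\eta\to0$.

Use the function $F$ of Lemma 1 with this $r$. By part (a), every flat $S$ that maximizes at $z(t)$ contains $S(t)$. So $F_S(z(\cdot))$ is constant near $t$. It follows that $F(z(\cdot))$ has a local minimum at each $t$. By right-continuity, it is also constant on a right neighborhood of each $t$.

Such a function never exceeds its initial value. At the infimum of the times at which it does, the first property bounds it by that value, and the second extends the bound further. Thus $R^2\le\kappa c_nr^2=o(1)R^2$, a contradiction. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Work along the subsequence of Lemma 8, and fix a sample point where Lemmas 7 and 8 hold. Since $\psi^k\to\psi_0$ uniformly, $N_\delta(\psi^k)$ is bounded. By Lemma 6 the $z^k$ are uniformly bounded. Their coefficients $H^k$ and $g^k$ converge uniformly to $H$ and $g$.

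**Step 1: local behavior.** Fix $t<T$ and put $S=S(t)$. Let $\Pi_t\zeta$ be the unique point $\zeta'\in\zeta+S$ with $H(t)\zeta'+g(t)\perp S$. For $t>0$, take $\eta$ so small that $q_i>0$ on $[t-\eta,t+\eta]\subset[0,T]$ for all $i\notin I(t)$.

Let $o^k(s)$ be the displacement of $z^k$ since $t-\eta$ along edges outside $S$. It tends to zero uniformly on this interval. Hence
$$\operatorname{dist}\big(z^k(s)-z^k(t),\,S\big)\to0\qquad\text{for }|s-t|\le\eta. \tag{9}$$

The function $\zeta^k=z^k-\Pi_tz^k(t-\eta)-o^k$ takes values in $S$ and solves
$$\dot\zeta^k=-\sum_{d\in S}\nu_d\big(d^\top H(t)\zeta^k+\eta_d\big)d,\qquad |\eta_d|\le\omega(\eta)+o(1),$$
where $\omega(\eta)\to0$ as $\eta\to0$. Write $\zeta^k$ as a homogeneous solution plus a forced solution starting at zero. By Lemma 1(c), the forced part is at most $C\omega(\eta)+o(1)$.

Let $s\in(t,t+\eta]$, or let $s=t$ if $t$ is regular. By Lemma 7 and continuity of $L$, the interval $[t-\eta,s]$ contains arbitrarily many disjoint rational intervals on each of which all $L_i$, $i\in I(t)$, are nonconstant. By Lemmas 8 and 2, each of them contracts the homogeneous part by the factor $c_*$ when $k$ is large. Its norm never increases in between, so it tends to zero at $s$. Using (9),
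$$\limsup_k|z^k(s)-\Pi_tz^k(t)|\le C\omega(\eta). \tag{10}$$

For $t=0$, use the interval $[0,\eta]$. Then $S=\mathbb R^n$ and $z^k(0)\to-H(0)^{-1}g(0)$. The homogeneous part is $o(1)$ from the start, so (9) and (10) hold again.

**Step 2: identification.** Take any further subsequence along which $z^k$ converges at all rational times, to $\bar z$ say. By (9), $\Pi_tz^k(t)$ converges for every $t$. Call its limit $z(t)$.

By (10), $z(t)$ is the limit of $\bar z(s)$ as rational $s\downarrow t$. So $z$ is bounded and right-continuous. It satisfies the first condition in (8) by the definition of $\Pi_t$, and the second by (9). By Lemma 9, it does not depend on the further subsequence.

At regular times, (10) with $s=t$ gives $z^k(t)\to z(t)$. Bounded convergence yields
$$\widehat G^k\to G_0:=\int_0^Te^{-\gamma t}h^\top\Gamma^{-1}z(t)\,dt .$$
By Lemma 9, $G_0$ is the same function of $\psi_0$ for networks and for smooth models. It is measurable, being an almost sure limit of smooth models driven by $\psi_0$.

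**Step 3: expectations.** Lemma 6 holds simultaneously for all unit directions of $\theta$. With Lemma 4, it gives the moment bound of the theorem and uniform integrability. The sequences $\varepsilon_k\to0$ and $\theta_k\to\theta$ were arbitrary. Therefore $J_\varepsilon\to J_0$ and $\mathbb E\widehat G\to\mathbb EG_0$ locally uniformly, and both limits are continuous. This holds for both kinds of system.

In the smooth model, $z$ is the true derivative of $v$, because the model is a differential equation with $C^1$ coefficients. Lemma 6 justifies differentiating under the expectation. So the cost of the smooth model is $C^1$, with gradient $\mathbb E\widehat G$. These costs and their gradients converge locally uniformly. Hence $J_0$ is $C^1$ and $\nabla J_0=\mathbb EG_0$. This proves Theorem 1. ∎

**Proof of Corollary 1.** For (a), integrate $\nabla J_0$ along the segment and apply Theorem 1.

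For (b), let $\bar G$ be an average of $N$ estimates at $\theta_l$. Set $\theta_{l+1}=\theta_l+\eta(\vartheta-\theta_l)$, where $\vartheta$ minimizes $\bar G\cdot\vartheta$ over $\Theta_0$. Write $\operatorname{gap}(\theta)$ for the maximum in (b), and $\omega$ for a modulus of continuity of $\nabla J_0$. Then
$$J_0(\theta_{l+1})\le J_0(\theta_l)-\eta\operatorname{gap}(\theta_l)+C\eta\,|\bar G-\nabla J_0(\theta_l)|+C\eta\,\omega(C\eta).$$
After $K$ steps, a uniformly chosen iterate has expected gap at most
$$C\big((\eta K)^{-1}+N^{-1/2}+\omega(C\eta)\big)+o(1).$$
Choose $\eta$, $N$ and $K$ in terms of $\delta$. ∎

### A.5 Proof of Theorem 2

The workload in (5) is admissible from $0$, with an initial jump $Mv_\theta\ge0$. So $J_0^\infty(f)\ge V(0)$.

For the converse, write $\bar M=M\Gamma$ and regard potentials as functions of $x=\Gamma^{-1}v$. Extend the piecewise linear function $\bar h$ to a Lipschitz function on $\mathbb R^m$. Let $\mathcal L$ be the generator of $B$. Below, $r$ is small and $C$ does not depend on it.

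We use the following consequence of the theorem of Atar and Budhiraja [3] that $V$ is a viscosity supersolution up to the boundary:

> If $\phi\in C^2$, $V-\phi$ has a local minimum over $\mathcal W$ at $w$, and $\nabla\phi(w)>0$, then $\gamma V(w)-\mathcal L\phi(w)\ge\bar h(w)$.

Their theorem applies because $\mathcal W$ is a closed convex cone with nonempty interior, contained in the control cone $\mathbb R^m_+$, and $\bar h$ is Lipschitz and comparable to $|w|$ on $\mathcal W$.

**Step 1: smoothing the value function.** The function $V$ is convex. It is also Lipschitz: for $e$ interior to $\mathcal W$, adding $C|w-w'|e$ to a control admissible from $w$ makes it admissible from $w'$. Extend $V$ to $\mathbb R^m$ by
$$V(w)=\inf\{V(w+l):l\ge0,\ w+l\in\mathcal W\}.$$
The extension is convex and Lipschitz, and $V(w)\ge(c\mathbf 1^\top w-C)^+$. A point with a strictly positive subgradient lies in $\mathcal W$, since the infimum then forces $l\to0$.

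Let $V_r(w)=\min_{w'}\{V(w')+|w-w'|^2/2r\}$. The minimizer $w'$ satisfies $|w-w'|\le Cr$ and $\nabla V_r(w)\in\partial V(w')$. Also, $V(\cdot)-V_r(\cdot+w-w')$ is minimal at $w'$.

The gradient of $V_r$ is $1/r$-Lipschitz, so $V_r$ has a second-order expansion almost everywhere. Apply the supersolution property to this expansion, minus an arbitrarily small quadratic. It gives $(\gamma-\mathcal L)V_r\ge\bar h-Cr$ almost everywhere on $\{\nabla V_r>0\}$.

Mollify $V_r$ at radius $r^3$ to obtain a convex function $U$ with bounded derivatives. Then $|U-V|\le Cr$, and
$$\nabla U(w)\ge\tfrac r2\mathbf 1\quad\Longrightarrow\quad \operatorname{dist}(w,\mathcal W)\le Cr\ \text{ and }\ (\gamma-\mathcal L)U(w)\ge\bar h(w)-Cr. \tag{11}$$

**Step 2: placing the work in cheap classes.** Let $b$ be smooth and convex, with $b=0$ on $[0,\infty)$, $b'=-1$ on $(-\infty,-r]$ and $b''\le C/r$. Put $\phi(x)=h^\top x+K\sum_jb(x_j)$. For a large $K$ independent of $r$,
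$$\phi(x)\ge\bar h(\bar Mx)+|x^-|-Cr,\qquad \phi(x)\ge c|x|-Cr. \tag{12}$$
For a large $R$, define
$$f_1(x)=U(\bar Mx)-r\mathbf 1^\top\bar Mx+r^2\big(\phi(x)+rR^{-2}|x|^2\big).$$
This potential satisfies part 1 of Assumption 2. Moreover
$$f_1(x)\ge cr^2|x|-Cr,\qquad \min f_1\le V(0)+Cr. \tag{13}$$

Its reduced potential is $\bar f_1=U-r\mathbf 1^\top w+r^2\bar\phi$. Here $\bar\phi(w)$ is the minimum of $\phi(x)+rR^{-2}|x|^2$ over $\{\bar Mx=w\}$, attained at a point $x(w)$. We have $\|\nabla^2\bar\phi\|\le C/r$. The first-order conditions give $|\nabla\bar\phi(w)|\le C$ for $|w|\le R$.

Suppose $|w|\le R$ and $\nabla\bar f_1(w)\ge0$. Then (11) applies. Take a cheapest queue vector for the point of $\mathcal W$ nearest to $w$, and correct it by $O(r)$ so that its workload is $w$. This shows $\bar\phi(w)\le\bar h(w)+Cr$. With (11), (12) and $|w|\le C\bar h(w)+Cr$, we obtain, for some constant $C_2$,
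$$x(w)\ge-C_2r\mathbf 1,\qquad h^\top x(w)\le\bar h(w)+Cr,\qquad (\gamma-\mathcal L)\bar f_1(w)\ge(1-Cr)\bar h(w)-Cr. \tag{14}$$

**Step 3: the boundary condition.** Put $x_0=(C_2+1)r\mathbf 1$ and
$$f(x)=f_1(x-x_0)+K'\sum_j\big((I-P)^{-1}\mathbf 1\big)_j\,b(x_j-r).$$
The pressure is $\operatorname{diag}(\mu)(I-P)\nabla_xf$. The gradient of the first term is a positive multiple of $x$ plus a vector bounded uniformly in $R$. At $x_j=0$, the second term contributes at most $-\mu_jK'$ to $p_j$. So $f$ satisfies Assumption 2 for a large $K'$ independent of $R$.

Let $w(t)$ be the workload in (5) for $f_1$, and let $\tau$ be the first time that $|w|=R$. By (13), $|w(0)|<R$ when $R$ is large. By (14), the barrier vanishes along $x(w(t))+x_0$ until $\tau$. By uniqueness, this path is the solution for $f$ until $\tau$.

Itô's formula for $e^{-\gamma t}\bar f_1(w(t))$ has no $dL$ term, because $q^\top dL=0$. With (13) and (14), it bounds the expected cost before $\tau$ by $V(0)+Cr$.

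**Step 4: the cost after $\tau$.** For either potential, let $\Delta(t)$ be its value along its own solution, minus its minimum. The Hessians are bounded above uniformly in $R$, so $|q|^2\le C_r\Delta$. By Itô's formula, $\sqrt{1+\Delta}$ has drift and diffusion coefficients bounded by a constant $C_r$. With (13), this gives
$$\mathbb E\sup_{s\le t}|x(s)|^2\le C_r(1+t)^4$$
for both solutions, uniformly in $R$. Hence $\tau\to\infty$ in probability as $R\to\infty$. By Cauchy–Schwarz, the discounted cost after $\tau$ tends to zero. Let $R\to\infty$ and then $r\to0$. ∎

### A.6 Proof of Theorem 3

Let $Z^\varepsilon(t)$ be $\varepsilon^2$ times the sum of the scores up to scaled time $t$. It is a martingale with jumps of size $O(\varepsilon(1+|v|))$, occurring at rate $O(\varepsilon^{-2})$. By Lemmas 4 and 6, it is tight with continuous limits, and all its moments are bounded. The choice $b=0$ therefore has variance at most $\varepsilon^{-4}\mathbb E[Y^2Z^\varepsilon(T)^2]=O(\varepsilon^{-4})$.

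For the lower bound, suppose that $\varepsilon^4\operatorname{Var}(\widehat G^{\mathsf R}_b)\to0$ along some sequence of loads and baselines.

**Step 1: the score does not degenerate.** The drift of $v$ is $-\alpha+\varepsilon^{-1}(\alpha-\pi)$. The second-order terms in Dynkin's formula for $f_\theta(v)$ are bounded. That formula and (6) give
$$\mathbb E\int_0^T\operatorname{dist}(p,\mathcal C)\,dt\le C\varepsilon .$$
So the expected time with $\operatorname{dist}(p,\mathcal C)>K\varepsilon$ is at most $C/K$.

Choose an open neighborhood $\mathcal N$ of $v^*$ on which $p_j,p_l>0$ and $|g_j-g_l|\ge c$. Some continuous input $B$ steers the solution of (5) to $v^*$ by time $T/4$, along a straight line in $q$. Brownian motion has full support and the solution map is continuous. So for small $\varepsilon$, the expected time that $v$ spends in $\mathcal N$ before $T/2$ is bounded below.

In $\mathcal N$ both queues are nonempty. If also $\operatorname{dist}(p,\mathcal C)\le K\varepsilon$, then $\pi_j\pi_l\ge c(K)$. Taking $K$ large gives
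$$\mathbb EZ^\varepsilon(T/2)^2\ \ge\ c\,\mathbb E\int_0^{T/2}\pi_j\pi_l(g_j-g_l)^2\,dt\ \ge\ c. \tag{15}$$

**Step 2: the score is asymptotically orthogonal to the workload.** Let $a^\varepsilon$ be the centered, diffusion-scaled total arrival count. Let $B^\varepsilon=M\psi$, with $\psi$ defined by (1) for $u=\pi$. Both $a^\varepsilon$ and $B^\varepsilon+t\mathbf 1$ are martingales.

Scores have mean zero given which clock rings, so $Z^\varepsilon$ and $a^\varepsilon$ have zero predictable covariation. A class-$j$ completion changes $v$ by $-\varepsilon e_j/\mu_j$ on average. Also $\mathbb E[s_k\mathbf 1\{j\text{ is drawn}\}\mid\text{past}]=\partial_\theta\pi_j$. The predictable covariation of $Z^\varepsilon$ and $B_i^\varepsilon$ is therefore
$$-\varepsilon\int_0^t\sum_{j\text{ at }i}\partial_\theta\pi_j\,ds=\varepsilon\int_0^t\partial_\theta\pi_{0_i}\,ds .$$
Since $|\partial_\theta\pi_{0_i}|\le C\varepsilon^{-1}(1+|v|)\pi_{0_i}$, its absolute value is at most $C\varepsilon(1+\sup|v|)L_i^\varepsilon(T)$. This tends to zero in $L^1$.

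Pass to a subsequence along which $(a^\varepsilon,B^\varepsilon,Z^\varepsilon,Y)\Rightarrow(a,B,Z,Y_0)$. By uniform integrability, $a$, $B+t\mathbf 1$ and $Z$ are continuous martingales in their joint filtration, and $Z$ is orthogonal to the other two. By Lévy's characterization, $(a,B)$ is a Brownian motion in this filtration. Every square-integrable functional $W$ of $(a,B)$ is a constant plus a stochastic integral with respect to its martingale part. Hence
$$\mathbb E\big[W\,Z(T/2)\,\big(Z(T)-Z(T/2)\big)\big]=0. \tag{16}$$

**Step 3: a test variable.** Let $\xi=a(3T/4)-a(T/2)$. Queue lengths are nonnegative and $Mv\ge B$, so $Y_0\ge c\int_{3T/4}^T\mathbf 1^\top B\,dt$. The variable $\xi$ is independent of the past at time $T/2$. For $t\ge3T/4$, its covariance with $\mathbf 1^\top B(t)$ is $mT/4>0$. By (15),
$$\mathbb E\big[Y_0Z(T/2)^2\mid\xi\big]\ge c\,\xi-C .$$
This conditional expectation is therefore not constant. Choose a bounded continuous $\chi$ such that $\chi(\xi)$ has positive covariance with $Y_0Z(T/2)^2$.

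Let $\xi^\varepsilon=a^\varepsilon(3T/4)-a^\varepsilon(T/2)$, and put
$$\Xi=Z^\varepsilon(T/2)\big(\chi(\xi^\varepsilon)-\mathbb E\chi(\xi^\varepsilon)\big).$$
Then $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le C$.

For every baseline, $\mathbb E[\Xi\sum_kb_ks_k]=0$. For the terms up to time $T/2$, this holds because $\xi^\varepsilon$ is independent of the past. For the later terms, it holds because the scores remain martingale differences when the whole arrival process is revealed in advance.

By Cauchy–Schwarz,
$$\varepsilon^4\operatorname{Var}\big(\widehat G^{\mathsf R}_b\big)\ \ge\ c\,\big(\mathbb E[\Xi\,Y\,Z^\varepsilon(T)]\big)^2 .$$
The limit $Y_0$ is a functional of $B$. So by (16), the expectation on the right converges to $\operatorname{Cov}\big(\chi(\xi),\,Y_0Z(T/2)^2\big)>0$. This is a contradiction. ∎
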